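\documentclass[onecolumn,notitlepage]{revtex4-1}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\om}{\overline{m}}
\newcommand{\re}{\operatorname{Re}}
\begin{document}

\title{Collective oscillations can raise the critical temperature of low-load neural networks with bounded finite-state synapses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
How much noise can short-term plasticity allow an autoassociative network to tolerate, if no synapse ever exceeds its Hebbian strength? We answer this question at vanishing load, with one condensed pattern, for all rules in which the presynaptic spikes drive an ergodic $n$-state Markov chain with arbitrary time constants. For steady retrieval, the supremum of the critical temperature is exactly $n/2+1/[8(n-1)]$. When the overlap may vary in time in any way, it is of order $n$ for kinetic schemes obeying detailed balance, of order $n^{3/2}$ for general kinetic schemes, and of order $n^2$ if transitions can be precisely timed. For large $n$, the greatest noise tolerance therefore requires an oscillating overlap. In the last case we also treat finite networks. At every large temperature $T$, a rule with at most $20\sqrt T$ states lets $N$ suitably initialized neurons hold any one of $\alpha N$ random patterns for a time exponential in $N$, provided $\alpha$ is below a small $T$-dependent constant.
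\end{abstract}
\maketitle

\section{Introduction}

In a network of noisy units with static links, the noise that collective order can withstand is set by the strength of the links. The Hopfield network \cite{hopfield}, for example, loses its memories at temperature $T=1$, in units of the Hebbian coupling \cite{ags}. Real synapses have internal variables, and their efficacy depends on the recent spikes of the presynaptic cell \cite{tpm}. Such a synapse can accumulate evidence about a noisy neuron, and this dynamics has been proposed as a substrate of working memory \cite{mongillo}.

Autoassociative neural networks with dynamic synapses have mostly been studied one rule at a time. Depression can destabilize a memory and make the activity switch between patterns \cite{pantic,torres07}, and it reduces the storage capacity at positive temperature \cite{otsubo}. Facilitation can restore capacity lost to depression \cite{mejias09}. Recent work treats associative short-term plasticity by dynamical mean-field theory \cite{trampoline,hara}. Mejias, Hernandez-Gomez and Torres \cite{source} found, by simulation and an approximate theory, that facilitation raises the critical temperature $T_c$. They suggested that link dynamics alone can make $T_c$ arbitrarily large at bounded coupling strength, and they left open the extension of their theory to switching states. This raises two questions. What limits $T_c$ when the strength is bounded? And does switching help or hinder?

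In this work we answer both for presynaptic rules with $n$ internal states, in the limit in which $T_c$ was defined in Ref.~\cite{source}: vanishing load and one condensed pattern. We compute the best $T_c$ of steady retrieval exactly, and it is linear in $n$. We then allow all trajectories, whether steady, periodic or chaotic, and find the best $T_c$ up to constant factors. It grows as $n$, $n^{3/2}$ or $n^2$, according to the kinetics permitted. Finally, we show that the $n^2$ regime supports exponentially long memory in finite networks at small positive load.

Optimizing over all Markov synapses of a given size follows Lahiri and Ganguli \cite{lahiri}, who did so for long-term plasticity. Our steady result is an application of the bound of Hellman and Cover on finite-memory tests \cite{hc}, which has counterparts in perturbation theory \cite{ocinneide} and in biophysics \cite{owen,fancher}. That bound concerns stationary distributions. It fails for a machine that is given an external clock \cite{cover,survey}, whereas our network must sustain its own rhythm through the same noisy neurons. The finite-frequency response inequalities of Refs.~\cite{zheng,kwon} involve activity or dissipation, and here we need one that involves only the number of states. We derive it by adapting the invariant polygons of Dmitriev and Dynkin \cite{dd}, and we close the feedback loop by a small-gain argument \cite{zames}. Our constructions combine the amplifiers of Refs.~\cite{hc,cover} with the synchronization of noisy oscillators \cite{kuramoto,wood}.

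\section{The model}

There are $N$ neurons $s_i=0,1$ and $P=\alpha N$ independent, uniformly random patterns $\epsilon^\mu\in\{\pm1\}^N$. The neurons are updated in parallel at temperature $T=1/\beta$:
\begin{equation}
\mathbb P[s_i(t+1)=1]=\frac{1+\tanh\beta H_i(t)}2,\qquad
H_i(t)=\sum_{j\ne i}\omega_{ij}\,[2f(\sigma_j(t))s_j(t)-1],\qquad
\omega_{ij}=\frac1N\sum_\mu\epsilon_i^\mu\epsilon_j^\mu .
\label{net}
\end{equation}
This is the network of Ref.~\cite{source}, thresholds included, with the product of the depression and facilitation variables replaced by an efficacy $f(\sigma_j)$. The variable $\sigma_j$ is the state of the outgoing synapses of neuron $j$, and it takes at most $n$ values, $n\ge2$.

A \emph{rule} consists of a function $f$ with values in $[0,1]$ and two stochastic matrices $M_0,M_1$. The state $\sigma_j(t+1)$ is drawn from row $\sigma_j(t)$ of $M_{s_j(t)}$, and all updates are independent given the past. The rule does not depend on $N$ or on the patterns. The constraint $f\le1$ bounds the strength, and $f\equiv1$ is the Hopfield model. We write
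\[
M=\tfrac12(M_1+M_0),\qquad D=\tfrac12(M_1-M_0),
\]
and require $M$ to be irreducible and aperiodic, with stationary law $\pi$. Thus the synapses of an isolated neuron forget their initial state.

We call a rule \emph{kinetic} if all diagonal entries of $M_0$ and $M_1$ are at least $1/2$. This includes every continuous-time reaction scheme observed with a small time step, and it excludes deterministic delay lines. An \emph{equilibrium} rule is a kinetic rule for which $M$ obeys detailed balance.

The order parameters are the firing overlaps and the transmitted overlaps,
\[
m^\mu=\frac1N\sum_j\epsilon_j^\mu(2s_j-1),\qquad
\om^\mu=\frac1N\sum_j\epsilon_j^\mu\,[2f(\sigma_j)s_j-1].
\]
Let $N\to\infty$ at fixed $P$, with independent initial states whose laws depend only on $\epsilon_j^1$. By the law of large numbers, the fields are deterministic at each fixed time and only the overlaps with pattern $1$ survive. From the first step on, $s_j(t)$ is therefore independent of $\sigma_j(t)$. If the row vectors $\rho_t^\pm$ are the laws of $\sigma_j(t)$ given $\epsilon^1_j=\pm1$, we obtain the exact equations
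\begin{equation}
m_{t+1}=\tanh\beta\om_t,\qquad
\rho^\pm_{t+1}=\rho_t^\pm(M\pm m_tD),\qquad
\om_t=\frac{1+m_t}2\,\rho_t^+f-\frac{1-m_t}2\,\rho_t^-f .
\label{mf}
\end{equation}

The critical temperature of a rule is the supremum of the $T$ at which some solution of Eq.~(\ref{mf}) has $m_t\not\to0$. We denote its suprema over equilibrium rules, kinetic rules and all rules by $T_{\rm eq}(n)$, $T_{\rm kin}(n)$ and $T_{\rm all}(n)$. We denote by $T_{\rm st}(n)$ the supremum of the $T$ at which some rule has a fixed point with $m\ne0$.

Since $|\om_t|\le1$, the firing overlap is at most $1/T$ after one step, for every rule. At high temperature, it is the transmitted overlap that can remain of order one.

\section{Results}

We begin with steady retrieval. All proofs are in the Appendix.

\begin{theorem}\label{steady}
For every $n\ge2$,
\[
T_{\rm st}(n)=\frac n2+\frac1{8(n-1)} .
\]
The supremum is the same if only equilibrium rules are allowed.
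\end{theorem}

Link dynamics can thus make $T_c$ arbitrarily large at bounded strength, as suggested in Ref.~\cite{source}, but this takes many states. The facilitation variable $u$ of that paper has, in effect, two. Writing $U_{SE}u=U_{SE}+(1-U_{SE})\rho$ turns its equation into that for the probability $\rho$ of a facilitated state, entered with probability $U_{SE}$ upon a spike and left with probability $1/\tau_{fac}$ (for $\tau_{fac}\ge1$). Without depression, that synapse acts in Eq.~(\ref{mf}) as a two-state rule multiplied by $1/U_{SE}$. The limit $T_c^*=1/U_{SE}$ found there is therefore the Hopfield value, once it is measured in units of the largest coupling. In those units, no two-state rule has steady retrieval above $T=9/8$.

Above $T_{\rm st}(n)$ the overlap cannot converge to a nonzero value, because the laws $\rho_t^\pm$ would then converge too and give a fixed point. It can nevertheless survive to much higher temperatures.

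\begin{theorem}\label{main}
The highest critical temperatures of Eq.~(\ref{mf}) satisfy
\begin{align*}
n/2&\le T_{\rm eq}(n)\le16\,n,\\
n^{3/2}/70&\le T_{\rm kin}(n)\le4n\sqrt{n+2},\\
n^2/400&\le T_{\rm all}(n)\le4n(n+1).
\end{align*}
The last two lower bounds hold for all sufficiently large $n$, and the other bounds for all $n\ge2$.
\end{theorem}

The upper bounds are global: above them, every solution has $m_t\to0$. They rest on an inequality that holds at all frequencies and for all values of the transition probabilities.

\begin{proposition}\label{resp}
Let $R_{xy}(l)=\pi_x(DM^{l-1})_{xy}/\pi_y$ for $l\ge1$. For all states $x,y$ and all $|z|=1$,
\[
\Big|\sum_{l\ge1}R_{xy}(l)z^l\Big|\le2\kappa,
\]
where $\kappa=4$ for equilibrium rules, $\kappa=\sqrt{n+2}$ for kinetic rules, and $\kappa=n+1$ in general.
\end{proposition}

The following heuristic picture guides the constructions for the lower bounds. A sequence of $\ell$ states can convert a firing bias of order $1/T$ into a relative change $\ell/T$ of one rate. Suppose that this rate controls the slips of a clock with $q$ positions. The bias then accumulates around the dial, and the clocks synchronize when $\ell q/T$ is large. A kinetic clock is less precise, since its phase acquires a variance $1/q$ per period. The sensitive stage may then occupy a fraction $q^{-1/2}$ of the period, and it shifts the phase by $\ell q^{-1/2}/T$ per period. Synchronization now needs $\ell\sqrt q/T$ to be large. Taking $\ell$ and $q$ of order $n$ gives the exponents $2$ and $3/2$.

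An overlap that persists at $N=\infty$ need not give a durable memory at finite $N$, since the collective phases can diffuse. The next result shows that, in the $n^2$ regime, this can be prevented.

\begin{theorem}\label{finite}
For every sufficiently large $T$ there is a rule with at most $20\sqrt T$ states with the following properties.

(a) Equation (\ref{mf}) has a linearly stable periodic orbit $(m_t,\rho_t^\pm)$ with $\max_t\om_t>1/10$.

(b) For every $\delta>0$ there are $\alpha_0,\varepsilon_0,c>0$, depending on $T$ and $\delta$, such that for large $N$ and $P\le\alpha_0N$ the following holds with probability at least $1-e^{-cN}$ over the patterns. Take any $\mu$ and any cue in $\{\pm1\}^N$ that differs from $\epsilon^\mu$ at no more than $\varepsilon_0N$ sites. Draw all initial variables independently, with firing probability $(1\pm m_0)/2$ and synaptic law $\rho_0^\pm$ according to the sign of the cue. Then, with probability at least $1-e^{-cN}$, the network (\ref{net}) satisfies
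\[
\big(\om^\mu(t)-\om_t\big)^2+\sum_{\nu\ne\mu}\om^\nu(t)^2\le\delta^2
\qquad\text{for all }0\le t\le e^{cN}.
\]
\end{theorem}

The initial state in (b) is the one that a periodic stimulus $\pm\om_t$, carrying the signs of the cue, imprints on uncoupled neurons. The rule does not depend on $N$, so the exponential lifetime is a collective effect. By Theorem~\ref{steady}, a steady solution of Eq.~(\ref{mf}) with $m\ne0$ would need at least $2T-1/4$ states.

\section{Discussion}

At bounded strength and vanishing load, the number of synaptic states limits the tolerable noise, and the limit depends on how the states are used. Under detailed balance, oscillations improve on the best steady memory by at most a constant factor. Without detailed balance they can improve on it by a factor of order $\sqrt n$, and with precise timing by a factor of order $n$. Switching first appeared in these models as an instability of memory \cite{pantic}. For complex synapses at the highest noise levels, a time-dependent overlap is the only form in which the pattern survives.

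The results have several limitations. The optimal rules are designed for the purpose, and their time constants, although independent of $N$, grow with $n$. The constants $\alpha_0$, $\varepsilon_0$ and $c$ of Theorem~\ref{finite} are not explicit and may be very small. For kinetic rules at $T\sim n^{3/2}$ we prove that the overlap does not decay for almost every initial condition, but we do not identify the attractor or its lifetime at finite $N$. The upper bounds do not cover extensive load, postsynaptic dependence, or general real-valued synaptic variables. Whether the three exponents persist at a fixed positive load is a natural next question.

\section{Appendix: Proofs}
\renewcommand{\theequation}{A.\arabic{equation}}
\setcounter{equation}{0}

Auxiliary notation is local to each subsection. We use the Markov chain tree theorem in the following form. For an irreducible chain with $k$ states, the stationary probabilities are proportional to sums, over rooted spanning trees, of products of $k-1$ off-diagonal transition probabilities.

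\subsection{Steady states: proof of Theorem \ref{steady}}

By symmetry, consider a fixed point with $m=\tanh a$, $a>0$, so that $\om=Ta$. Put $p=(1+m)/2$ and $\phi_\pm=\rho^\pm f$. Corresponding entries of $M+mD$ and $M-mD$ differ by a factor of at most $p/(1-p)=e^{2a}$. The tree theorem gives the Hellman--Cover inequality
\begin{equation}
\phi_+(1-\phi_-)\le r\,\phi_-(1-\phi_+),\qquad r=e^{4(n-1)a}.
\label{hcineq}
\end{equation}
With $y=1+(r-1)\phi_-$, this reads $\phi_+\le r(1-1/y)/(r-1)$. Therefore
\begin{equation}
Ta=p\phi_+-(1-p)\phi_-\le\frac{pr+1-p-pr/y-(1-p)y}{r-1}
\le\frac{(\sqrt{pr}-\sqrt{1-p})^2}{r-1}
=\frac{\sinh^2[(n-\frac12)a]}{\cosh a\,\sinh[(2n-2)a]}\equiv\Psi(a).
\label{psi}
\end{equation}
The second inequality is an equality at $y=e^{(2n-1)a}$, which lies in $(1,r)$.

The function $L(v)=\log(\sinh v/v)$ is convex, $L(0)=0$, and $\log\cosh a=L(2a)-L(a)$. The triple $(2n-2,2,0)$ majorizes $(n-\frac12,n-\frac12,1)$, so Karamata's inequality gives
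\[
2L\big((n-\tfrac12)a\big)+L(a)\le L\big((2n-2)a\big)+L(2a).
\]
This says that $\Psi(a)/a\le(n-\frac12)^2/(2n-2)$, with equality as $a\to0$. The right side is the value stated in the theorem.

Conversely, let $T$ be below this value and choose $a$ with $\Psi(a)>Ta$. Take states $1,\dots,n$, where a spike can move the state one step up and a silence one step down. An allowed move has probability $\eta b$ from state $1$, $\eta$ from state $n$, and $1/2$ from the others. For small $\eta$ this is an equilibrium rule. Let $f$ be the indicator of state $n$. As $\eta\to0$ the interior states lose their mass and $\phi_\pm/(1-\phi_\pm)\to b\,e^{\pm2(n-1)a}$, which saturates Eq.~(\ref{hcineq}). Choose $b$ to give the optimal $y$. Then $p\phi_+-(1-p)\phi_->Ta$ for small $\eta$, and multiplying $f$ by a constant below one produces a fixed point. This proves Theorem~\ref{steady} and the bound $T_{\rm eq}(n)\ge n/2$. \qed

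\subsection{Response of a synapse: proof of Proposition \ref{resp}}

\begin{lemma}\label{polygon}
Let $S$ be a set of at most $k$ points of the closed unit disc such that $S\subset\zeta\,\mathrm{conv}(S\cup\{1\})$. Then any $w_0,w_1\in1-S$ satisfy $\max_s|w_s|\le K|w_0+w_1|$, where

(a) $K=k$ if $\zeta=e^{\ii\theta}$ with $\theta/\pi$ irrational;

(b) $K=\sqrt{k+1}$ if $\zeta=z/(2-z)$ with $|z|=1$, $z\ne1$.
\end{lemma}

\begin{proof}
Let $\theta=\arg\zeta$ and $g(\phi)=\max_{v\in S}\re(e^{-\ii\phi}v)$. The hypothesis gives
\begin{equation}
|\zeta|^{-1}g(\phi)\le\max\{g(\phi-\theta),\cos(\phi-\theta)\}.
\label{support}
\end{equation}
Suppose that $g(\delta)<\cos\delta$ or $g(-\delta)<\cos\delta$ for some $\delta\in(0,\pi/2)$. Since also $g(0)\le1$, the set $1-S$ then lies in a sector of opening $\pi-\delta$ with apex $0$. Hence $|w_0+w_1|\ge\sin\delta\,\max_s|w_s|$. It remains to find such a $\delta$.

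(a) Let $\delta<\pi/(2k)$, and suppose that $E=\{\phi:g(\phi)\ge\cos\delta\}$ contains both $\delta$ and $-\delta$. The set $E$ is a union of at most $k$ closed arcs, each of length at most $2\delta$. Its complement therefore contains an open arc $I$ of length greater than $2\delta$. Any such arc avoids $\pm\delta$ and cannot fit between them, so $\cos\phi<\cos\delta$ on $I$. By Eq.~(\ref{support}), $I+\theta$ is also disjoint from $E$. By induction, so are all the arcs $I+l\theta$, $l\ge0$. These cover the circle, a contradiction. Now let $\delta\uparrow\pi/(2k)$ and use $\sin(\pi/2k)\ge1/k$.

(b) By conjugation we may take $\theta\in(0,\pi]$. Put $b=1-\cos\theta$. From $|\zeta^{-1}+1|=2$ we get
\[
|\zeta|^{-1}=\sqrt{3+\cos^2\theta}-\cos\theta\ge1+b/2 .
\]
Let $\tan\delta=k^{-1/2}$, so that $\sin\delta=(k+1)^{-1/2}$ and $\delta\le\pi/4$. Suppose that $g(-\delta)\ge\cos\delta$. Equation (\ref{support}) gives $1+b/2\le1/\cos\delta\le\sqrt2$, so $\theta<\pi/2$.

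Set $L=\lceil\pi/\theta\rceil$, $\phi_l=-\delta-l\theta$ and $g_l=g(\phi_l)$. For $1\le l\le L$ we have $\cos\phi_l<\cos\delta$. Induction with Eq.~(\ref{support}) then shows that $g_l\ge\cos\delta$ and
\[
d_l\equiv g_{l+1}-g_l\ge d\equiv\tfrac12b\cos\delta,\qquad0\le l<L .
\]
The directions $\phi_0,\dots,\phi_{L-1}$ span less than $\pi$, and the directions in which a given point of $S$ is a maximizer form a convex cone. The indices $0,\dots,L-1$ can thus be split into at most $k$ consecutive blocks, each with a common maximizer. On a block, $g_l$ is a sinusoid in $l$, so at its interior indices $d_{l-1}-d_l=2bg_l\ge4d$. The sum of the $d_l$ over a block of $j$ indices is then at least $d\,[j+2(j-1)(j-2)]\ge dj^2/2$. By the Cauchy--Schwarz inequality and $b\ge2\theta^2/\pi^2$,
\[
1-\cos\delta\ge g_L-g_0\ge\frac{dL^2}{2k}\ge\frac{\cos\delta}{2k}.
\]
This says that $\sqrt{1+1/k}\ge1+1/(2k)$, which is false.
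\end{proof}

We now prove the proposition. The rows of $D$ sum to zero, so $R_{xy}(l)$ decays exponentially and its generating function $\hat R_{xy}(z)$ is continuous on the closed disc. It suffices to treat $z=e^{\ii\theta}$ with $\theta\in(0,\pi)$ and $\theta/\pi$ irrational.

Start a chain $X_l$ at $x$, take the first step with $M_s$ and all later steps with $M$, and let $\tau\ge1$ be the time of first return to $x$. Define
\[
F_s=\mathbb E_sz^\tau,\qquad w_s=1-F_s,\qquad A_s=\mathbb E_s\sum_{l=1}^\tau z^l\,\mathbf 1\{X_l=y\}.
\]
Symbols without the index $s$ denote averages over $s=0,1$, which correspond to the chain $M$. For $|z|<1$, the sums $G_s=\sum_{l\ge1}z^l\,\mathbb P_s(X_l=y)$ obey $G_s=A_s+F_sG$, so $G=A/(1-F)$. Hence
\[
\hat R_{xy}(z)=\frac{\pi_x}{\pi_y}\,\frac{G_1-G_0}2=\frac{\pi_x}{\pi_y}\,\frac{A_1w_0-A_0w_1}{w_0+w_1},
\]
and this extends to our $z$ by continuity. The mean number of visits to $y$ in an excursion from $x$ is $\pi_y/\pi_x$, so $|A_0|+|A_1|\le2\pi_y/\pi_x$. It is therefore enough to show that
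\begin{equation}
\max_s|w_s|\le\kappa\,|w_0+w_1| .
\label{sector}
\end{equation}

\emph{General rules.} Let $h_v$ be the generating function, at $z$, of the time to hit $x$ from $v$, with $h_x=1$. Then $h_v=z(Mh)_v$ for $v\ne x$, and $F_s=z(M_sh)_x$. Apply Lemma~\ref{polygon}(a) to $S=\{h_v:v\ne x\}\cup\{F_0,F_1\}$, with $k=n+1$.

\emph{Kinetic rules.} Write $M_s=(I+M_s')/2$ with $M_s'$ stochastic, and let $\zeta=z/(2-z)$. Then $h_v=\zeta(M'h)_v$ for $v\neq x$, and $w_s=(1-z/2)(1-F_s')$ with $F_s'=\zeta(M_s'h)_x$. Apply Lemma~\ref{polygon}(b), with $F_s'$ in place of $F_s$.

\emph{Equilibrium rules.} Let $\tilde M$ be $M$ with the state $x$ removed. It is self-adjoint in $\ell^2(\pi)$, with eigenvalues $r_k\in[0,1)$. By detailed balance, $\mathbb P(\tau=l+2)=\pi_x^{-1}\langle b,\tilde M^lb\rangle_\pi$, where $b_v=M_{vx}$. Thus $\tau$ is a mixture. It equals $1$ with probability $M_{xx}\ge1/2$, and it equals $1+\tau_k$ with some probability $c_k\ge0$, where $\mathbb P(\tau_k=l)=(1-r_k)r_k^{l-1}$ for $l\ge1$. Put $\psi_k=1-\mathbb Ez^{\tau_k}=(1-z)/(1-r_kz)$. Then $\mathbb E|1-z^{\tau_k}|^2=2\re\psi_k=(1+r_k)|\psi_k|^2$, and so
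\[
\mathbb E|1-z^\tau|\le\sqrt2\Big(|1-z|+\sum_kc_k|\psi_k|\Big),\qquad
1-F=(1-z)\Big(1+\sum_k\frac{c_kz}{1-r_kz}\Big).
\]
If $\theta\le\pi/2$, all terms in the last bracket have arguments in $[0,3\pi/4]$. Consequently $\mathbb E|1-z^\tau|\le\sqrt2\,|1-F|/\cos(3\pi/8)\le4|1-F|$. If $\theta>\pi/2$, then $\re(1-F)\ge M_{xx}(1-\cos\theta)\ge1/2$, and the bound $4|1-F|$ holds again. Finally, $|w_0|+|w_1|\le2\,\mathbb E|1-z^\tau|\le4|w_0+w_1|$, which gives Eq.~(\ref{sector}). \qed

\subsection{Forgetting: the upper bounds of Theorem \ref{main}}

Let $\Gamma=2n\kappa$ and $T\ge2\Gamma$. Discarding the first step, we may assume that $|m_t|\le\beta$ for all $t\ge0$. Put $r_t^\pm(y)=\rho_t^\pm(y)/\pi_y-1$. Iterating Eq.~(\ref{mf}) gives the exact identity
\begin{equation}
r_t^\pm(y)=\frac{[(\rho^\pm_0-\pi)M^t]_y}{\pi_y}\pm\sum_x\sum_{k<t}R_{xy}(t-k)\,m_k\,[1+r_k^\pm(x)].
\label{duhamel}
\end{equation}
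Let $\|\cdot\|$ be the $\ell^2$ norm over the times $0,\dots,L$, and let $r=\max_{y,\pm}\|r^\pm(y)\|$. The first term in Eq.~(\ref{duhamel}) has norm at most a constant $C_0$ independent of $L$. By Parseval's identity and Proposition~\ref{resp},
\[
r\le C_0+\Gamma(\|m\|+\beta r),\qquad\text{so}\qquad r\le2C_0+2\Gamma\|m\| .
\]
Moreover, $\om_t=\frac12(\rho_t^+-\rho_t^-)(f-\frac12)+\frac12m_t(\rho_t^++\rho_t^-)f$, which gives $\|\om\|\le r/2+\|m\|$. Therefore
\[
\|m\|\le1+\beta\|\om\|\le1+\beta C_0+\beta(\Gamma+1)\|m\|\le1+\beta C_0+\tfrac34\|m\| .
\]
This bound is uniform in $L$, so $\sum_tm_t^2<\infty$ and $m_t\to0$. The critical temperature is thus at most $4n\kappa$. \qed

\subsection{A kinetic rule with critical temperature of order $n^{3/2}$}

Let $q=\lfloor(n-1)/3\rfloor$, $\ell=2q$ and $T=n^{3/2}/70$. The states are a waiting state $0$, clock states $1,\dots,q$, and a ladder $c_1,\dots,c_\ell$. We identify $c_0$ with $0$ and $c_{\ell+1}$ with $1$. Put $M_s=I+\gamma Q_s$, where the generator $Q_s$ has the following rates:
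\begin{itemize}
\item $1\to2\to\dots\to q\to0$, each at rate $1$;
\item $0\to c_1$ at rate $(\ell+1)/\sqrt q$;
\item for $1\le k\le\ell$, $c_k\to c_{k+1}$ if $s=1$ and $c_k\to c_{k-1}$ if $s=0$, at rate $K$.
\end{itemize}
For small $\gamma$ the rule is kinetic. Let $f(k)=\frac12+\re(\Lambda e^{2\pi\ii k/q})$ on the clock and $f=\frac12$ elsewhere, with a complex number $|\Lambda|\le\frac12$ to be chosen. The stationary law is constant on the clock, so $\pi f=\frac12$.

Linearize Eq.~(\ref{mf}) at $(m,\rho^+,\rho^-)=(0,\pi,\pi)$. With $Q=(Q_1+Q_0)/2$ and $Q'=(Q_1-Q_0)/2$, the perturbation $(1,v,-v)$ is an eigenvector with eigenvalue $1+\gamma\lambda$ if
\begin{equation}
v(\lambda-Q)=\pi Q',\qquad \sum_xv_x=0,\qquad vf=T(1+\gamma\lambda)-\tfrac12 .
\label{char}
\end{equation}
We solve the first two conditions as $K\to\infty$, dropping the redundant equation at state $0$. In terms of $K\pi_{c_k}$, $Kv_{c_k}$ and the other components, the equations have coefficients continuous at $1/K=0$. At that point the ladder equations are the stationary flux equations and their derivative in $m$. By the gambler's ruin formula, a walk entering at $c_1$ crosses the ladder with probability $[1+\ell m+O(m^2)]/(\ell+1)$. The ladder thus acts, to first order in $m$, as a transition $0\to1$ with rate $(1+\ell m)/\sqrt q$.

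In this limit $\pi_k=J\equiv1/(q+\sqrt q)$ on the clock, and $\pi_0=J\sqrt q$. The perturbation of the flux into state $1$ is $j=v_0/\sqrt q+\ell J$, and $v_k=j(1+\lambda)^{-k}$. The condition $v_0=-\sum_kv_k$ yields
\[
j=\frac{\ell J\lambda\sqrt q}{1+\lambda\sqrt q-(1+\lambda)^{-q}} .
\]
When the denominator is nonzero this solution is unique, so it is the limit of the solution at finite $K$.

Take $\lambda=\ii\Omega$, where $q\arctan\Omega+\arctan(\Omega\sqrt q)=2\pi$. As $q\to\infty$ we have $\Omega\sim2\pi/q$, and $(1+\lambda)^{-k}=e^{-2\pi\ii k/q}+o(1)$ uniformly for $k\le q$. The numbers $1+\lambda\sqrt q$ and $(1+\lambda)^{-q}$ have the same argument, so the denominator has modulus
\[
(1+q\Omega^2)^{1/2}-(1+\Omega^2)^{-q/2}\sim q\Omega^2 .
\]
Hence $|j|\sim\ell/(2\pi\sqrt q)$ and $vf=\frac12qj\,[\Lambda+o(1)|\Lambda|]$. The real-linear map $\Lambda\mapsto vf$ therefore takes the disc $|\Lambda|\le\frac12$ onto a set containing a disc about $0$ of radius
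\[
[1-o(1)]\,\frac{q^{3/2}}{4\pi}>\frac{n^{3/2}}{66}
\]
for large $n$. This persists for a large finite $K$ and after moving $\lambda$ slightly into $\re\lambda>0$. For all small $\gamma$ we can then choose $\Lambda$ to satisfy Eq.~(\ref{char}). The fixed point has an eigenvalue outside the unit circle.

It remains to pass from instability to non-decay. As $\gamma\to0$, the Jacobian determinant at the fixed point tends to $\beta/2$. For small $\gamma$, the analytic map (\ref{mf}) is thus a local diffeomorphism there and almost everywhere else, and preimages of null sets are null. By the center-stable manifold theorem (Theorem III.7 of Ref.~\cite{shub}), forward orbits that remain in a small neighborhood of the fixed point lie on a $C^1$ manifold of positive codimension. If $m_t\to0$, then $\rho_t^\pm\to\pi$ by Eq.~(\ref{duhamel}), so the orbit eventually lies on that manifold. This happens only for a null set of initial conditions. Hence $T_{\rm kin}(n)\ge n^{3/2}/70$. \qed

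\subsection{A precisely timed rule: proof of Theorem \ref{finite}(a)}

Taking $T=n^2/400$ in Theorem~\ref{finite}(a) gives the remaining bound of Theorem~\ref{main}. Let $q$ be the largest even integer with $3q\le20\sqrt T$, and put $\ell=q/2$ and $\vartheta=2\pi/q$. Then
\[
B\equiv\frac{\beta}{\sin^2(\pi/q)}\to\frac{400}{9\pi^2}=4.50\ldots\qquad(T\to\infty).
\]

\emph{The rule.} There are $3q$ states: a storage ring $a_0,\dots,a_{q-1}$, a gate $b_0=b_q$, a track $b_2,\dots,b_{q-1}$, and two test tracks $c_1,\dots,c_\ell$ and $d_1,\dots,d_{\ell+1}$. The transitions are as follows.
\begin{itemize}
\item From $a_k$, go to the gate with probability $\eta$, and otherwise to $a_{k+1\bmod q}$.
\item From the gate, go to $a_1$ with probability $\gamma$, and otherwise to $c_1$ or $d_1$ with equal probability.
\item From $b_k$ with $2\le k<q$, go to $b_{k+1}$. From $d_1$, go to $d_2$.
\item From $c_k$, a spike leads to $b_{k+1}$. A silence leads to $c_{k+1}$ if $k<\ell$, and to $b_{\ell+2}$ if $k=\ell$.
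\item From $d_k$ with $k\ge2$, a silence leads to $b_{k+1}$. A spike leads to $d_{k+1}$ if $k\le\ell$, and to $b_{\ell+1}$ if $k=\ell+1$.
\end{itemize}
A lap through the tracks, from gate to gate, lasts $q-1$ steps if the tested spikes are $\ell$ zeros on track $c$. It lasts $q+1$ steps if they are $\ell$ ones on track $d$, and $q$ steps otherwise. The matrix $M$ is irreducible and aperiodic. Let $f(a_k)=\frac12+\re(\Lambda e^{\ii\vartheta k})$, with $|\Lambda|<\frac12$, and let $f=\frac12$ elsewhere. For a given large $T$ we choose first $\Lambda$, then $\gamma$, and then $\eta$.

\emph{Reduction to slow variables.} Define
\[
Z_t^\pm=\sum_k\rho_t^\pm(a_k)e^{\ii\vartheta(k-t)},\qquad Z=\tfrac12(Z^+-Z^-),\qquad V=\tfrac12(Z^++Z^-),
\]
and write $\rho_t^\pm=\eta y_t^\pm$ outside the storage ring. Let $S(m)$ be the restriction of $M+mD$ to those states, and let $|y|$ be the sum of the entries of $y$. Equation (\ref{mf}) gives the closed $q$-periodic system
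\begin{align}
m_{t+1}&=\tanh\beta\om_t,\qquad \om_t=\tfrac12m_t+\re[\Lambda e^{\ii\vartheta t}(Z_t+m_tV_t)],\label{fastm}\\
y^\pm_{t+1}&=y_t^\pm S(\pm m_t)+(1-\eta|y_t^\pm|)\,\delta_{b_0},\label{fasty}\\
Z^\pm_{t+1}&=Z_t^\pm+\eta\,[\gamma y_t^\pm(b_0)e^{-\ii\vartheta t}-Z_t^\pm].\label{slow}
\end{align}
The mass of the ring is fixed by normalization. Its other Fourier modes do not feed back, and they contract by a factor $1-\eta$ per step. A linearly stable periodic solution of this system thus extends to one of Eq.~(\ref{mf}). Its laws are nonnegative, because each periodically driven chain is mixing and has a unique periodic solution of total mass one.

At $\eta=0$ the $Z^\pm$ are constant. Equation (\ref{fastm}) is then a contraction, and the homogeneous part of Eq.~(\ref{fasty}) loses a fraction $\gamma$ of its mass at each visit to the gate. The two equations have a unique $q$-periodic solution, which is linearly stable and smooth in $Z^\pm$. On this solution, successive laps make the gate time perform a random walk on $\mathbb Z_q$, with steps $0,\pm1$ and
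\begin{equation}
\mathcal P^\pm(t,t+1)=\frac12\prod_{k=2}^{\ell+1}\frac{1\pm m_{t+k}}2,\qquad
\mathcal P^\pm(t+1,t)=\frac12\prod_{k=2}^{\ell+1}\frac{1\mp m_{t+k}}2 .
\label{walk}
\end{equation}
By Eq.~(\ref{fasty}), $\nu^\pm(t)=\gamma y_t^\pm(b_0)/q$ satisfies $\nu^\pm=\gamma/q+(1-\gamma)\nu^\pm\mathcal P^\pm$. It is thus the stationary law of this walk with uniform restarts of probability $\gamma$. The average of Eq.~(\ref{slow}) over a period defines the flow
\begin{equation}
\dot Z^\pm=G^\pm-Z^\pm,\qquad G^\pm=\sum_{t\in\mathbb Z_q}\nu^\pm(t)e^{-\ii\vartheta t}.
\label{avg}
\end{equation}

It suffices to find an equilibrium of Eq.~(\ref{avg}) whose Jacobian eigenvalues $\lambda$ have negative real parts. To see this, write the $q$-step map as $(\phi,Z^\pm)\mapsto(\Phi,Z^\pm+\eta\Xi^\pm)$, where $\phi=(m,y^\pm)$. The implicit function theorem, applied to $\Phi=\phi$ and $\Xi^\pm=0$, continues the solution to small $\eta>0$. By a Schur complement, its multipliers are either close to the stable ones of the fast variables or of the form $1+\eta q\lambda+o(\eta)$. Furthermore, $\mathcal P^\pm$ is irreducible, so $\nu^\pm$ is smooth down to $\gamma=0$. A stable equilibrium at $\gamma=0$ therefore persists for small $\gamma>0$. From now on we take $\gamma=0$.

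\emph{The direction $V$.} If $V=0$, uniqueness in Eq.~(\ref{fastm}) gives $m_{t+\ell}=-m_t$. Then $\nu^-$ is $\nu^+$ shifted by $\ell$, and $G^-=-G^+$. The plane $V=0$ is invariant, and the Jacobian on it is block triangular. There, for bounded $Z$, we have $m_t=O(\beta)$ and hence $\partial_V\om_t=O(\beta)$. It follows that $\partial_V\log\mathcal P^\pm=O(q\beta^2)$ for the entries in Eq.~(\ref{walk}). By the tree theorem, $\partial_V\log\nu^\pm=O(q^2\beta^2)=O(\beta)$. The $V$ block is $-I+O(\beta)$, which is stable for large $T$.

\emph{The plane $V=0$.} Put $X=B\Lambda Z$. The periodic solution $m_t$ depends on $\Lambda$ and $Z$ only through $X$, and it is real analytic on the whole complex plane. The ratio of the two probabilities in Eq.~(\ref{walk}), for the sign $+$, is $\exp(2\beta\sum_{k=1}^\ell\om_{t+k})$. These ratios multiply to one around the ring, since $\om_{t+\ell}=-\om_t$. The walk thus obeys detailed balance. Summing the geometric series gives $\nu^+(t)\propto e^{U_t}$, with
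\[
U_t=\re(Xe^{\ii\vartheta t})+\tilde U_t,\qquad
\tilde U_0=0,\qquad \tilde U_{t+1}-\tilde U_t=\beta\sum_{k=1}^\ell m_{t+k}.
\]
For all $X$ we have $|\tilde U_t|\le\beta q^2$ and $|\nabla_Xm_t|\le2\beta/B$. Hence $|\nabla_X\tilde U_t|=O(\beta)$, and $\tilde U_t$ vanishes at $X=0$. Writing $G(X)=G^+$, the flow on the plane is
\[
\dot X=B\Lambda G(X)-X .
\]
As $T\to\infty$, the sums defining $G$ converge to integrals. On the annulus $0.49\le|X|\le0.51$ we obtain, in $C^1$,
\[
\frac{G(X)}X\to g(|X|),\qquad g(r)=\frac{I_1(r)}{rI_0(r)}=\frac12-\frac{r^2}{16}+\frac{r^4}{96}-\dots,
\]
where $I_0,I_1$ are modified Bessel functions. On this range $g>0.48$ and $g'<0$.

Write $X=e^{u+\ii\varphi}$ and $\log[G(X)/X]=A_1+\ii A_2$, which is single valued on the annulus for large $T$. Any point $X_*$ of the annulus becomes an equilibrium if we choose
\[
\Lambda=\frac{X_*}{B\,G(X_*)},
\]
and then $|\Lambda|<\frac12$. In the coordinates $(u,\varphi)$, the Jacobian at this equilibrium is $\mathcal J=\partial(A_1,A_2)/\partial(u,\varphi)$. For large $T$, both $\partial_uA_1$ and $\operatorname{tr}\mathcal J$ are negative throughout the annulus. We need a point at which $\det\mathcal J>0$. This is the condition that pins the collective phase to the discrete time steps.

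Suppose that $\det\mathcal J\le0$ on the annulus. The level sets of $A_1$ near its middle are closed curves $u=u(\varphi)$. Along each of them $dA_2/d\varphi=\det\mathcal J/\partial_uA_1$, and this integrates to zero. So $\det\mathcal J$ vanishes on an open set. By analyticity, the Jacobian determinant of $X\mapsto G(X)/X$ vanishes on all of $\mathbb C\setminus\{0\}$.

Now keep $T$ fixed and let $X\to+\infty$ along the real axis. Since $\tilde U$ is bounded, $\nu^+(0)\to1$ exponentially fast, and $G\to1$. The gradient of $G$ is the covariance under $\nu^+$ of $e^{-\ii\vartheta t}$ and the bounded quantity $\nabla_XU_t$, so it is exponentially small. The differential of $G(X)/X$ is therefore $-X^{-2}[I+o(1)]$, which is invertible. This contradiction provides the required $X_*$.

The resulting orbit has $\om_t=B^{-1}\re(X_*e^{\ii\vartheta t})+O(\beta)$, up to errors that vanish with $\eta$ and $\gamma$. Since $|X_*|/B>0.108$ for large $T$, part (a) follows. \qed

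\subsection{Finite networks: proof of Theorem \ref{finite}(b)}

Here $C$ and the constants in $O(\cdot)$ depend only on $T$ and the rule. We control the crosstalk through norms on small sets of neurons, in the spirit of Refs.~\cite{newman,komlos}.

\emph{The patterns.} Let $\epsilon_j\in\{\pm1\}^P$ be the column of pattern values at site $j$, and let $I_\pm=\{j:\epsilon_j^\mu=\pm1\}$. For a sequence $w$, define the $P\times P$ matrix
\[
[w]=\frac2N\sum_jw_j\,\epsilon_j\epsilon_j^{\sf T}.
\]
We use the following standard bound (Theorem 5.39 of Ref.~\cite{vershynin}). With probability at least $1-2e^{-c_1v^2}$, the singular values of a $k\times P$ matrix of independent signs lie within $C_1\sqrt P+v$ of $\sqrt k$, where $c_1,C_1$ are absolute constants. Fix $\gamma\in(0,1)$. If $\alpha_0\le\gamma$ is small enough, then outside an event of exponentially small probability,
\begin{equation}
\|[\mathbf 1_{I_\pm}]-I\|\le\gamma\quad\text{for all }\mu,\qquad
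\|[\mathbf 1_S]\|\le C\big(\gamma+\sqrt{|S|/N}\big)\quad\text{for all }S\subset\{1,\dots,N\}.
\label{geom}
\end{equation}
For the first bound, condition on $I_\pm$ and multiply each $\epsilon_j$ by an independent sign. This makes it uniform and leaves $\epsilon_j\epsilon_j^{\sf T}$ unchanged. For the second, take a union bound over the sets of size $k$, with $v^2=Ck\log(eN/k)+\gamma N$.

We fix patterns satisfying Eq.~(\ref{geom}) and note two consequences. First, if $|w_j|\le1$ and $w$ has root mean square $\langle w\rangle$, then splitting $w$ at the level $\langle w\rangle^{1/2}$ gives
\begin{equation}
\|[w]\|\le C\big(\gamma+\langle w\rangle^{1/2}\big).
\label{rms}
\end{equation}
Second, if the $\zeta_j$ are independent and centered, with $|\zeta_j|\le1$, then
\begin{equation}
\mathbb P\big(\|[\zeta]\|>C\gamma\big)\le e^{-c'N}
\label{noise}
\end{equation}
for some $c'>0$ and large $N$. Indeed, for a unit vector $b$, at most $2\gamma^2N$ sites have $(b\cdot\epsilon_j)^2>\gamma^{-2}$. By Eq.~(\ref{geom}), they contribute $O(\gamma)$ to $b^{\sf T}[\zeta]b$. By Hoeffding's inequality, the contribution of the other sites exceeds $\gamma$ in modulus with probability at most $2e^{-\gamma^6N/8}$. A union bound over a $1/4$-net of at most $9^P$ unit vectors proves Eq.~(\ref{noise}), after decreasing $\alpha_0$.

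\emph{The linearization.} Let $\chi_j(t)$ be the indicator row vector of the pair $(s_j(t),\sigma_j(t))$. Given the past, the $\chi_j(t+1)$ are independent, with means $\chi_j(t)K(H_j(t))$, where
\[
K(H)_{(s,x),(s',y)}=\tfrac12M_s(x,y)\,[1+(2s'-1)\tanh\beta H].
\]
Put $v(s,x)=2sf(x)-1$. Let $\chi_t^\pm$ be the laws of the pair along the periodic orbit, and write $K_t^\pm=K(\pm\om_t)$ and $\dot K_t^\pm=K'(\pm\om_t)$. The linearized evolution of these laws is
\begin{equation}
X_{t+1}^\pm=X_t^\pm K_t^\pm\pm\tfrac12\big((X_t^+-X_t^-)v\big)\,\chi_t^\pm\dot K_t^\pm ,
\label{lin}
\end{equation}
on vectors whose entries sum to zero. After one step, any pair of laws has the product form described by Eq.~(\ref{mf}). Equation (\ref{lin}) is therefore exponentially stable by part (a). Products of the $K_t^\pm$ alone also contract such vectors exponentially, because $M\pm m_tD\ge(1-|m_t|)M$ entrywise.

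\emph{The errors.} For $j\in I_\pm$ put $\Delta_j(t)=\chi_j(t)-\chi_t^\pm$. Let $\mathbf e_\mu$ be the $\mu$th basis vector of $\mathbb R^P$, and define
\[
Y_t^\pm=[\mathbf 1_{I_\pm}\Delta(t)],\qquad X_t^\pm=Y_t^\pm\mathbf e_\mu,\qquad a_t=(\om^\nu(t))_{\nu\le P}-\om_t\mathbf e_\mu .
\]
Thus $Y_t^\pm$ consists of one matrix, and $X_t^\pm$ of one vector, for each pair $(s,x)$. Let $\|Y_t\|$ be the largest of the operator norms, and let $\|X_t\|$ be the Euclidean norm of all entries. By Eqs.~(\ref{net}) and (\ref{geom}),
\begin{equation}
a_t=\tfrac12(X_t^+-X_t^-)v+O(\gamma),\qquad H_j(t)=\pm\om_t+\epsilon_j\cdot a_t+O(\gamma)\quad(j\in I_\pm),
\label{field}
\end{equation}
where the last error comes from the omitted self-coupling. Also $|a_t|\le C$. A Taylor expansion of $K$ gives
\[
\Delta_j(t+1)=\Delta_j(t)K_t^\pm+(\epsilon_j\cdot a_t)\big\{\chi_t^\pm\dot K_t^\pm+\Delta_j(t)\dot K_t^\pm+r_j\big\}+\zeta_j+O(\gamma).
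\]
Here $|r_j|\le C\min(1,|\epsilon_j\cdot a_t|)$, and the $\zeta_j$ are conditionally independent and centered. The whole middle term equals $\chi_j(t)\{K(\pm\om_t+\epsilon_j\cdot a_t)-K_t^\pm\}$. Both it and $r_j$ are bounded and have root mean square $O(|a_t|)$.

By Eq.~(\ref{noise}) and a union bound, with probability at least $1-e^{-cN}$ all noise matrices, including those of the initial draw, have norm $O(\gamma)$ up to time $e^{cN}$, for some $c>0$. On this event, Eqs.~(\ref{geom}) and (\ref{rms}) give
\begin{align}
Y_{t+1}^\pm&=Y_t^\pm K_t^\pm+O\big(\gamma+|a_t|^{1/2}\big),\label{Y}\\
X_{t+1}^\pm&=X_t^\pm K_t^\pm\pm\big[\mathbf 1_{I_\pm}\{\chi_t^\pm\dot K_t^\pm+\Delta(t)\dot K_t^\pm+r\}\big]a_t+O(\gamma)\nonumber\\
&=X_t^\pm K_t^\pm\pm a_t\,\chi_t^\pm\dot K_t^\pm+O\big(\gamma+|a_t|\,\|Y_t\|+|a_t|^{3/2}\big).\label{X}
\end{align}
By Eq.~(\ref{field}), the linear part of Eq.~(\ref{X}) consists of $P$ uncoupled copies of Eq.~(\ref{lin}). Its stability constants do not depend on $P$. All error terms sum to zero over $(s,x)$, since the other terms do.

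Take $\gamma=\delta^2$ and $\varepsilon_0=\gamma^2$. Equations (\ref{geom}) and (\ref{noise}) give $\|Y_0\|+\|X_0\|\le C\gamma$. Suppose that $\|X_k\|\le\delta$ for all $k\le t$. For these $k$, Eq.~(\ref{field}) gives $|a_k|\le C\delta$, and Eq.~(\ref{Y}) then gives $\|Y_k\|\le C\delta^{1/2}$. Equation (\ref{X}) yields
\[
\|X_{t+1}\|\le C\delta^{3/2}\le\delta
\]
if $\delta$ is small. By induction, $|a_t|\le C\delta$ for all $t\le e^{cN}$. Replacing $\delta$ by a smaller constant completes the proof. \qed

\end{document}
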